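\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\wn}[1]{|#1|_{\mathrm w}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Global and Generically Linear Convergence to Calm Nash Equilibria of Non-convex Partially-Decoupled Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
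Multi-agent trajectory planning leads to general-sum differential games with non-convex shared constraints. This paper gives a sequential convex programming method for such games, ASCENT: Anchored Sequential Convexification with Exclusion for Nash Trajectories. It applies to smooth games with bounded controls and known derivative bounds. The controls may be piecewise constant on a fixed mesh. They may also be arbitrary measurable functions if the dynamics are control-affine, the shared constraints involve only states, and the running costs satisfy a Legendre condition. From any initialization, the whole sequence of iterates converges to an open-loop variational Nash equilibrium, provided a calm one exists. Every player's strategy at the limit is a global best response, and the constraints hold exactly at all times. The game need not be potential or monotone, and no second-order sufficient condition is assumed. After a random linear perturbation of the costs, convergence, when it occurs, is almost surely R-linear in the total number of convex programs. For such perturbed games and a fixed multiplier bound, an expected $O(\log(1/\eps))$ convex programs find an $\eps$-KKT point or rule out an exact one. In the control-affine case this bound does not depend on the time mesh. The constants are exponential in a reduced dimension.
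\end{abstract}

\section*{Nomenclature}
\begin{tabular}{@{}l@{\quad=\quad}l@{}}
PDGNEP & partially-decoupled generalized Nash equilibrium problem\\
v-NE & variational Nash equilibrium\\
$u^i$, $u^{-i}$ & control of player $i\in[N]$, controls of the other players\\
$F$ & pseudo-gradient of the costs\\
$V$, $V_u$ & largest constraint violation, and its convex model at $u$\\
$\rho$, $R$ & penalty weight, radius of the deviations considered\\
$\Gamma_{\rho,R}$ & penalized Nash gap\\
$P$, $P^*$ & map onto the anchored coordinates, and its adjoint\\
$r$, $d$ & number of anchored coordinates in total, largest number for one player\\
$y$, $\sigma(y)$ & anchor, solution of the anchored game\\
$h_k$ & half-diagonal of a cube of depth $k$
\end{tabular}

\section{Introduction}\label{sec:intro}

Vehicles that share a workspace usually have separate dynamics but coupled objectives and safety constraints. Racing, formation flight and pursuit-evasion are examples. Their open-loop equilibria solve generalized Nash problems that are non-convex for each player and are constrained at every instant.

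Most solvers for these problems work locally on the optimality conditions. They include ALGAMES \cite{algames}, DG-SQP \cite{dgsqp} and the splitting method for potential-dominant games in \cite{pdo}. Global results for methods of this kind need more structure. The sequential complementarity method of Diao, Dai and Zhang \cite{diao} assumes a monotonicity condition along the iterates, and the augmented Lagrangian method of Kanzow and Steck \cite{kanzow} assumes that its penalized subgames can be solved approximately. A second group of methods searches globally in finite dimensions. Kirst, Schwarze and Stein \cite{kirst} treat box constraints, and Nie, Tang and Zhong \cite{nie} treat rational data. Harwood and Papageorgiou \cite{harwood} find normalized equilibria by solving non-convex subproblems to global optimality. In infinite dimensions, Houska and Chachuat \cite{houska} give a complete search for a single decision maker.

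The starting point of this paper is the FALCON algorithm of Outland and Arya \cite{falcon}; see also \cite{falcon2}. Their main theorem asserts that sequential convexification converges globally to a variational Nash equilibrium if second-order sufficient conditions hold at the limit. The shared constraints are met up to a tolerance, and a rate is given along the subsequence of multiplier updates. The equilibrium assertion does not hold for general-sum games: Section~\ref{sec:examples} gives a strongly monotone game in which FALCON stays at a point that is not an equilibrium. A stronger theorem therefore needs a different outer loop.

We keep convex programs as the only subproblems and replace descent by a backtracking search over finitely many \emph{anchor} coordinates. Under Assumption~\ref{ass}, whose constants the method must know, we prove the following.
\begin{enumerate}
\item If a calm v-NE exists, the iterates converge to one from every initialization (Theorem~\ref{thm:main}). The best responses are global and feasibility is exact in continuous time. Calmness means that some finite penalty weight is exact for every player. The same holds for calm local equilibria and for KKT points.
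\item The convergence is R-linear, counting every convex program, if an error bound holds at the limit. The error bound holds almost surely after a random linear perturbation of the costs, however small (Theorem~\ref{thm:rate}).
\item For a fixed penalty weight, a number of convex programs polynomial in $1/\eps$ either certifies an $\eps$-equilibrium or excludes an exact one. After perturbation the expected number is $O(\eps^{-d/2})$, where $d$ is the number of anchored coordinates per player, and it is $O(\log(1/\eps))$ for KKT points (Theorem~\ref{thm:cert}). For finite-dimensional games, no deterministic method based on local evaluations improves the exponent $d/2$ (Theorem~\ref{thm:lower}).
\end{enumerate}
Assumption~\ref{ass} covers the smooth discretized games of \cite{falcon} with bounded controls. It also covers control-affine, state-constrained games under a Legendre condition, with constants independent of the mesh. To our knowledge, these guarantees were not previously available for non-convex games with continuous-time shared constraints. The constants are exponential in the number of anchored coordinates, so we make no claim of real-time performance.

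Several ingredients are classical. The convex subproblem is a prox-linear step \cite{dl}. Adding a multiple of a projection to obtain monotonicity is Rockafellar's elicitation \cite{rock}. Eliminating all but finitely many modes follows Amann and Zehnder \cite{az}, and branching only in non-convex directions follows Vavasis \cite{vavasis}. The residual test is an exclusion test \cite{georg}. Generic regularity under linear perturbations goes back to \cite{sr}; see \cite{shikhman} for generic regularity of finite-dimensional games. Expected cell counts for subdivision methods are studied in \cite{cet}, and the lower bound uses a hidden bump as in \cite{ny}.

Section~\ref{sec:problem} states the problem and the assumption. Section~\ref{sec:method} constructs the algorithm, and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:examples} contains examples and the lower bound, and Section~\ref{sec:conclusions} concludes.

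\section{Problem Formulation}\label{sec:problem}

Player $i$ chooses a control from a nonempty closed convex set $U_i\subset L^2(0,T;\Omega_i)$, where $\Omega_i\subset\R^{p_i}$ is compact and convex. The initial states are fixed.

\begin{problem}[PDGNEP \cite{falcon}]\label{prob:game}
For every $i\in[N]$,
\begin{align*}
\min_{u^i\in U_i}\quad & J^i(u)=\Phi^i(x(T))+\int_0^T\ell^i(x(t),u(t))\,dt\\
\text{s.t.}\quad&\dot x^i=f^i(x^i,u^i),\qquad C_j(x(t),u(t))\le0\quad\text{for all $j$ and all }t\in I_j .
\end{align*}
There are finitely many $C_j$, and each $I_j\subset[0,T]$ is closed. All data are $\mathcal C^2$, and $f^i$ is Lipschitz in $x^i$ uniformly over $\Omega_i$.
\end{problem}

An equality constraint is written as two inequalities. We eliminate the states by integrating the dynamics, so every profile is dynamically feasible. The constraints become $c_s(u)\le0$, where $s=(j,t)$ ranges over a compact metric space $S$. For piecewise constant controls, $S$ contains a separate copy of each closed mesh interval.

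We regard $U=\prod_iU_i$ as a subset of a product $H=\prod_iH_i$ of nonzero separable Hilbert spaces, with $\|u\|\le D$ on $U$ for some $D>0$. Derivatives are taken along segments of $U$. Let $F^i(u)\in H_i$ be the gradient of $J^i$ in $u^i$, let $F=(F^i)_i$, and put
\[
V(u)=\max\Big\{0,\ \max_{s\in S}c_s(u)\Big\}.
\]

\begin{definition}[Solutions]\label{def:sol}
A profile $u\in U$ is a \emph{KKT point} if $V(u)=0$ and there is a finite measure $\mu\ge0$, supported on $\{s:c_s(u)=0\}$ and common to all players, such that
\begin{equation}\label{eq:kkt}
\ip{F(u)}{v-u}+\int_S\ip{\nabla c_s(u)}{v-u}\,d\mu(s)\ge0\qquad\text{for all }v\in U .
\end{equation}
It is a \emph{v-NE} if, in addition, each $u^i$ minimizes $J^i(\cdot,u^{-i})$ over $\{v\in U_i:V(v,u^{-i})=0\}$. A v-NE is \emph{calm} if, for some $\rho<\infty$, each $u^i$ minimizes $(J^i+\rho V)(\cdot,u^{-i})$ over $U_i$. \emph{Local v-NE} and \emph{calm local v-NE} are defined in the same way with local minimizers.
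\end{definition}

Calmness is the standard condition for exact penalization \cite{burke}. Lemma~\ref{lem:calm} derives it from familiar hypotheses.

\begin{assumption}\label{ass}
There are constants $m,M,L,\Lambda>0$ and a seminorm $\wn{\cdot}\le\|\cdot\|$ on $H$ such that the following hold for all $u,v\in U$ and $s\in S$, where $z=v-u$.
\begin{enumerate}
\item[(a)] $J^i$ and $c_s$ are $\Lambda$-Lipschitz, $F$ and $\nabla c_s$ are $L$-Lipschitz, and $s\mapsto(c_s(u),\nabla c_s(u))$ is continuous.
\item[(b)] $\ip{F(v)-F(u)}{z}\ge m\|z\|^2-M\|z\|\wn z$.
\item[(c)] $|c_s(v)-c_s(u)-\ip{\nabla c_s(u)}{z}|\le M\|z\|\wn z$.
\item[(d)] Each $H_i$ has an orthonormal basis with the following property. If $P_n$ lists the first $\min\{n,\dim H_i\}$ coordinates of every player, then $\wn\zeta\le\|P_n\zeta\|+\tau_n\|\zeta\|$ for all $\zeta\in H$, where $\tau_n\to0$.
\end{enumerate}
\end{assumption}

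The ratio $M/m$ is unrestricted, so (b) implies neither monotonicity nor convexity. The analysis uses only Assumption~\ref{ass}.

\begin{lemma}[Admissible Games]\label{lem:classes}
Problem~\ref{prob:game} satisfies Assumption~\ref{ass} in each of the following cases.
\begin{enumerate}
\item[(i)] The controls are piecewise constant on a fixed finite mesh.
\item[(ii)] Each $f^i$ is affine in $u^i$, the $C_j$ depend only on $x$, and the following Legendre condition holds: for every $x$, the map $\omega\mapsto(\nabla_{\omega^i}\ell^i(x,\omega))_i$ is $m$-strongly monotone on $\prod_i\Omega_i$.
\end{enumerate}
In case (ii) the constants are the same for all choices of the sets $U_i$, and in particular for all meshes. One may take $\tau_n=2^{-j/2}$ whenever $n\ge2^j\max_ip_i$.
\end{lemma}

\begin{proof}
In case (i), let $H$ be the finite-dimensional space of step functions. The state is $\mathcal C^2$ in $u$, with derivatives continuous in $(t,u)$, and $U$ is compact. This gives (a). Take $\wn\cdot=\|\cdot\|$, $m=1$ and $M=L+1$. Then (b) and (c) follow from (a), and $\tau_n=0$ for large $n$.

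In case (ii), let $H_i=L^2(0,T;\R^{p_i})$ and
\[
\wn z=T^{-1/2}\max_{t}\Big\|\int_0^tz\Big\|\le\|z\| .
\]
Write the stacked dynamics as $\dot x=f(x,u)=f_0(x)+B(x)u$. The trajectories $x_u$ are uniformly bounded and uniformly Lipschitz in time. Below, $C$ denotes constants that do not depend on the sets $U_i$. The derivative of $x_u$ in the direction $z$ is the solution $\xi_u[z]$ of
\[
\dot\xi=\partial_xf(x_u,u)\,\xi+B(x_u)z,\qquad\xi(0)=0 .
\]
Since $t\mapsto B(x_u(t))$ is Lipschitz, integration by parts gives $\|\int_0^tB(x_u)z\|\le C\wn z$. Also
\[
(x_v-x_u)(t)=\int_0^t\big[f(x_v,v)-f(x_u,v)\big]+\int_0^tB(x_u)(v-u).
\]
Gronwall's inequality therefore yields
\begin{equation}\label{eq:ode1}
\|\xi_u[z]\|_\infty\le C\wn z,\qquad\|x_v-x_u\|_\infty\le C\wn{v-u}.
\end{equation}
The difference $\xi_v[z]-\xi_u[z]$ solves a linear equation with matrix $\partial_xf(x_v,v)$ and forcing term
\[
\big[\partial_xf(x_v,v)-\partial_xf(x_u,u)\big]\xi_u[z]+\big[B(x_v)-B(x_u)\big]z .
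\]
Estimating this term in $L^1$ by \eqref{eq:ode1} gives
\begin{equation}\label{eq:ode2}
\|\xi_v[z]-\xi_u[z]\|_\infty\le C\big(\|v-u\|\wn z+\wn{v-u}\|z\|\big).
\end{equation}

For $s=(j,t)$ we have $\ip{\nabla c_s(u)}{z}=\nabla C_j(x_u(t))\cdot\xi_u[z](t)$. Hence $|\ip{\nabla c_s(v)-\nabla c_s(u)}{z}|$ obeys a bound of the form \eqref{eq:ode2}. Integration along a segment gives (c). Continuity in $s$ follows from $\|\xi_u[z](t)-\xi_u[z](t')\|\le C|t-t'|^{1/2}\|z\|$.

Because the dynamics are decoupled,
\[
\ip{F(u)}{z}=\sum_i\Big(\int_0^T\big[\nabla_{u^i}\ell^i\cdot z^i+\nabla_{x^i}\ell^i\cdot\xi^i_u[z]\big]dt+\nabla_{x^i}\Phi^i\cdot\xi_u^i[z](T)\Big).
\]
Take the difference of this expression at $v$ and at $u$, with $z=v-u$. The terms containing $\nabla_{u^i}\ell^i$ contribute at least $m\|z\|^2-C\|x_v-x_u\|_\infty\|z\|$. By \eqref{eq:ode1} and \eqref{eq:ode2}, the other terms are at most $C\|z\|\wn z$ in absolute value. This proves (b). The same estimates for arbitrary $z$ give the Lipschitz bounds in (a).

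For (d), use the Haar basis ordered by scale. If $n\ge2^j\max_ip_i$, then $z-P_n^*P_nz$ has mean zero on each of $2^j$ equal subintervals. By Cauchy--Schwarz its seminorm is at most $2^{-j/2}\|z\|$. Finally, $\wn{P_n^*P_nz}\le\|P_nz\|$.
\end{proof}

Two consequences of Assumption~\ref{ass} will be needed. First, integrating (b) along a segment gives, for $v\in U_i$ and $z=v-u^i$,
\begin{equation}\label{eq:garding}
J^i(v,u^{-i})\ge J^i(u)+\ip{F^i(u)}{z}+\tfrac m2\|z\|^2-\tfrac M2\|z\|\wn z .
\end{equation}
Second, (d) shows that $\wn{z_n}\to0$ whenever $z_n\to0$ weakly. By (c) and \eqref{eq:garding}, the functions $V$ and $J^i(\cdot,u^{-i})$ are therefore weakly sequentially lower semicontinuous.

\section{Proposed Solution via ASCENT}\label{sec:method}

The method has three parts. An exact penalty handles the constraints. A quadratic term, attached to finitely many coordinates, makes the penalized game solvable by sequential convexification. A search then finds an anchor at which that term exerts no force.

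\subsection{Continuous-Time Constraint Formulation}

The convex model of $V$ at $u$ is
\[
V_u(v)=\max\Big\{0,\ \max_{s\in S}\big[c_s(u)+\ip{\nabla c_s(u)}{v-u}\big]\Big\}.
\]
For $\rho>0$, call $u\in U$ \emph{$\rho$-stationary} if
\begin{equation}\label{eq:stat}
\ip{F(u)}{v-u}+\rho V_u(v)-\rho V(u)\ge0\qquad\text{for all }v\in U .
\end{equation}
Put $\Psi^i=J^i+\rho V$. For $R\in[0,\infty]$, define the Nash gap
\[
\Gamma_{\rho,R}(u)=\max_i\ \sup\big\{\Psi^i(u)-\Psi^i(v,u^{-i}):v\in U_i,\ \|v-u^i\|\le R\big\}\ \ge0 .
\]

\begin{definition}
A \emph{$(\rho,R)$-equilibrium} is a $\rho$-stationary point $u$ with $V(u)=0$ and $\Gamma_{\rho,R}(u)=0$.
\end{definition}

This property is preserved when $\rho$ increases or $R$ decreases.

\begin{lemma}[Equivalence to Variational Equilibria]\label{lem:equiv}
A feasible $u$ is $\rho$-stationary if and only if it is a KKT point with a multiplier of mass at most $\rho$. Consequently, $u$ is a $(\rho,R)$-equilibrium for some $\rho$ with $R=\infty$, with some $R>0$, or with $R=0$ exactly when it is, respectively, a calm v-NE, a calm local v-NE, or a KKT point.
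\end{lemma}

\begin{proof}
Let $\mathcal M$ be the weak-$*$ compact convex set of measures $\mu\ge0$ on $S$ of mass at most $\rho$. When $V(u)=0$, the left side of \eqref{eq:stat} is the maximum over $\mu\in\mathcal M$ of
\[
\mathcal L(v,\mu)=\ip{F(u)}{v-u}+\int_S\big[c_s(u)+\ip{\nabla c_s(u)}{v-u}\big]d\mu .
\]
Thus a KKT multiplier in $\mathcal M$ gives \eqref{eq:stat}. Conversely, suppose \eqref{eq:stat} holds. Since $\mathcal L$ is affine and continuous in each variable, Sion's minimax theorem \cite{sion} gives $\mu\in\mathcal M$ with $\mathcal L(\cdot,\mu)\ge0$ on $U$. Taking $v=u$ gives $\int c_s(u)\,d\mu\ge0$. Hence $\mu$ is supported on the active set, and \eqref{eq:kkt} follows. The last assertion is now Definition~\ref{def:sol}.
\end{proof}

\begin{lemma}[Sufficient Conditions for Calmness]\label{lem:calm}
Let Assumption~\ref{ass} hold and let $u$ be a KKT point. Call $\bar v\in U_i$ \emph{qualified} if there are $v^\circ\in U_i$ and $\eta>0$ such that
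\[
c_s(\bar v,u^{-i})+\ip{\nabla_{u^i}c_s(\bar v,u^{-i})}{v^\circ-\bar v}\le-\eta
\]
for every $s$ for which $c_s(\cdot,u^{-i})$ is not constant.
\begin{enumerate}
\item[(i)] If $u$ is a local v-NE and every $u^i$ is qualified, then $u$ is a calm local v-NE.
\item[(ii)] If $u$ is a v-NE and every best response to every $u^{-i}$ is qualified, then $u$ is a calm v-NE.
\item[(iii)] Suppose that $H$ is finite-dimensional, $S$ is finite, the data are $\mathcal C^2$, and each $U_i$ is given by finitely many $\mathcal C^2$ inequalities. If the standard second-order sufficient conditions hold at $u$ for every player's program, then $u$ is a calm local v-NE.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$ and suppress $u^{-i}$. Let $\bar v$ be feasible and qualified. For $v$ near $\bar v$ and $t\in[0,1]$, Assumption~\ref{ass}(a),(c) gives, for all non-constant constraints,
\[
c_s\big(v+t(v^\circ-v)\big)\le V(v)-t\eta/2+4MD^2t^2 .
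\]
Take $t=4V(v)/\eta$. If $v$ is close enough to $\bar v$, the right side is nonpositive. So there is a feasible point within $8DV(v)/\eta$ of $v$. Under (i) with $\bar v=u^i$, or under (ii) with $\bar v$ a best response, that point costs at least $J^i(u^i)$. Hence
\begin{equation}\label{eq:localcalm}
J^i(u^i)\le J^i(v)+(8D\Lambda/\eta)V(v)\qquad\text{for $v$ near $\bar v$.}
\end{equation}
This proves (i).

If (ii) fails, there are a player $i$ and points $v_n$ with $J^i(v_n)+nV(v_n)<J^i(u^i)$. Then $V(v_n)\to0$, and a subsequence converges weakly to a feasible $\bar v$. Since $J^i(v_n)<J^i(u^i)\le J^i(\bar v)$, inequality \eqref{eq:garding} at $\bar v$ forces norm convergence. Thus $\bar v$ is a best response, and \eqref{eq:localcalm} is contradicted for large $n$.

For (iii), Han and Mangasarian \cite{hm} show that a point satisfying the second-order sufficient conditions of a $\mathcal C^2$ program locally minimizes the exact penalty function for all large weights. The inequalities describing $U_i$ add nothing to that penalty on $U_i$.
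\end{proof}

\subsection{Anchored Formulation}

Fix $\rho$. Choose the least $n\ge1$ with $M(1+3\rho)\tau_n\le m/4$, and write $P=P_n:H\to\R^r$. Let $d\le n$ be the largest number of coordinates belonging to one player. In case (ii) of Lemma~\ref{lem:classes},
\[
r\le Nd,\qquad d\le\max_ip_i\cdot\max\{1,\,32M^2(1+3\rho)^2/m^2\},
\]
whatever the mesh. Define
\begin{equation}\label{eq:constants}
\begin{gathered}
\kappa=\frac{M^2(1+3\rho)^2}{m},\qquad L_1=L+\kappa+m,\qquad\lambda=\frac{4L_1^2}{m},\\
\theta=\Big(1+\frac m{2\lambda}\Big)^{-1/2},\qquad\beta=\frac{2\kappa}m,\qquad b=1+\beta .
\end{gathered}
\end{equation}
Let $\nu$ be the least integer with $\theta^\nu(2+\beta)\le1/2$.

Given an anchor $y\in\R^r$, add $\frac\kappa2\|Pu-y\|^2$ to every cost. The pseudo-gradient becomes
\[
A_y(u)=F(u)+\kappa P^*(Pu-y).
\]

\begin{problem}[Anchored Game]\label{prob:anchored}
Find $u\in U$ such that
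\begin{equation}\label{eq:anchored}
\ip{A_y(u)}{v-u}+\rho V_u(v)-\rho V(u)\ge0\qquad\text{for all }v\in U .
\end{equation}
\end{problem}

Lemma~\ref{lem:anchor} shows that this problem has a unique solution $\sigma(y)$. The \emph{anchor residual} is
\[
G(y)=y-P\sigma(y).
\]

\subsection{Convexification of the Local Problem}

\begin{problem}[Convexified Subproblem]\label{prob:convex}
For a reference $w\in U$, compute
\[
\cT_y(w)=\argmin_{v\in U}\ \ip{A_y(w)}{v-w}+\rho V_w(v)+\tfrac\lambda2\|v-w\|^2 .
\]
\end{problem}

This program is always feasible and strongly convex. It uses values and first derivatives at $w$ only. We measure work by the number of such programs. They are semi-infinite when $S$ is infinite, and we do not count the arithmetic inside them.

\subsection{The ASCENT Algorithm}

\subsubsection{Successive Linearization}

The root of the search tree is the cube $Y=[-D,D]^r$, which contains $PU$. The children of a cube are its $2^r$ closed subcubes of half the side. A cube $Q$ of depth $k$ has center $y_Q$ and half-diagonal $h_k=D\sqrt r\,2^{-k}$. To \emph{visit} $Q$ is to compute
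\begin{equation}\label{eq:visit}
w_Q=\cT_{y_Q}^{\,\nu}(w),
\end{equation}
where $w$ is the point stored at the parent of $Q$. At the root, $w$ is an arbitrary $u^0\in U$.

\subsubsection{Search for Deviations}

Given $w\in U$ and an integer $l\ge0$, we estimate $\Gamma_{\rho,R}(w)$ as follows. For each $i$, freeze $w^{-i}$ and consider the one-player game on $W_i=\{v\in U_i:\|v-w^i\|\le R\}$. It satisfies Assumption~\ref{ass} with the same constants, and its anchor map is the block $P_i$ of $P$. Starting from $w^i$, visit all cubes of its tree down to depth $l$. From each point $v$ stored at depth $l$, take one more step $v^+=\cT_{P_iv}(v)$ in that game. Let $\widehat\Gamma_l(w)$ be the largest value of $\Psi^i(w)-\Psi^i(v^+,w^{-i})$ found over all players.

\subsubsection{Step Acceptance}

A visited cube of depth $k$ is \emph{accepted} if it passes the following tests. They are applied in order, up to the first failure.
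\begin{align}
\|y_Q-Pw_Q\|&\le2bh_k,\tag{T1}\label{T1}\\
V(w_Q)&\le\Lambda bh_k,\tag{T2}\label{T2}\\
\widehat\Gamma_l(w_Q)&\le2(1+\rho)\Lambda bh_k.\tag{T3}\label{T3}
\end{align}
Test \eqref{T3} is used only when $R>0$ and $k\in\{1,2,4,8,\dots\}$, with $l=\lfloor(\log_2k)/d\rfloor$.

\subsubsection{Update of the Penalty Weight}

The tree is explored depth first. If it is exhausted, a new \emph{stage} starts with twice the weight. Stage $j$ uses $\rho_j=2^j$ and a radius that depends on the \emph{target} chosen by the user:
\[
R_j=\infty\ \text{ (calm v-NE)},\qquad R_j=2^{-j}\ \text{ (calm local v-NE)},\qquad R_j=0\ \text{ (KKT point)}.
\]
The \emph{iterate} $\hat u_t$ is the value of $\hat u$ in Algorithm~\ref{alg} after $t$ convex programs, including those solved for \eqref{T3}.

\begin{algorithm}[ht]
\caption{ASCENT}\label{alg}
\begin{algorithmic}[1]
\Require $u^0\in U$, the target, $D$, and the constants and bases of Assumption~\ref{ass}
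\State $\hat u\gets u^0$
\For{$j=0,1,2,\dots$}
\State $(\rho,R)\gets(\rho_j,R_j)$; compute $P$, $\nu$ and the constants \eqref{eq:constants}
\State Put $Y$ on an empty stack; $k_{\max}\gets-1$
\While{the stack is not empty}
\State Pop a cube $Q$, of depth $k$, and compute $w_Q$ by \eqref{eq:visit}
\If{$Q$ is accepted}
\State Push the children of $Q$, in any order
\If{$k>k_{\max}$}
\State $k_{\max}\gets k$; $\hat u\gets w_Q$
\EndIf
\EndIf
\EndWhile
\State Report that no $(\rho_j,R_j)$-equilibrium exists
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}

We first show that Problem~\ref{prob:convex} contracts toward $\sigma(y)$ and that the zeros of $G$ describe all stationary points. We then prove convergence of the search, and finally count its convex programs. Assumption~\ref{ass} is in force throughout.

\subsection{Properties of the Convexified Subproblem}

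Introduce the nonnegative quadratic form
\[
e(z)=\frac{\frac m2\|z\|^2+\kappa\|Pz\|^2}{1+3\rho}.
\]
The choice of $n$ and Young's inequality give
\[
M(1+3\rho)\|z\|\wn z\le\tfrac m4\|z\|^2+M(1+3\rho)\|z\|\|Pz\|\le\tfrac m2\|z\|^2+\kappa\|Pz\|^2 ,
\]
that is, $M\|z\|\wn z\le e(z)$. For $u,v\in U$ and $z=v-u$, Assumption~\ref{ass}(b),(c) now gives
\begin{align}
\ip{A_y(v)-A_y(u)}{z}&\ge\tfrac m2\|z\|^2+3\rho e(z),\label{eq:mono}\\
|V(v)-V_u(v)|&\le e(z).\label{eq:model}
\end{align}
Moreover, $A_y$ is $L_1$-Lipschitz and $3\rho e(z)\le L_1\|z\|^2$.

\begin{lemma}[Reduction to Finitely Many Variables]\label{lem:anchor}
For every $y\in\R^r$, Problem~\ref{prob:anchored} has a unique solution $\sigma(y)$. The map $\sigma$ is $\beta$-Lipschitz, and $G$ is $b$-Lipschitz. The map $\sigma$ is a bijection from the zeros of $G$ onto the $\rho$-stationary points, with inverse $P$.
\end{lemma}

\begin{proof}
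\emph{Existence.} By \eqref{eq:model}, for all $u,v\in U$,
\[
V(v)+e(v)\ge V_u(v)+e(u)+\ip{\nabla e(u)}{v-u},
\]
with equality at $u=v$. Thus $\varphi=V+e$ is a supremum of convex functions on $U$, and so is convex. It is also continuous. By \eqref{eq:mono}, the Lipschitz map $\tilde A=A_y-\rho\nabla e$ is strongly monotone on $U$. For small $t>0$, the map
\[
u\mapsto\argmin_{v\in U}\ t\rho\varphi(v)+\tfrac12\|v-u+t\tilde A(u)\|^2
\]
is therefore a contraction of $U$. Its fixed point $u$ satisfies $\ip{\tilde A(u)}{v-u}+\rho\varphi(v)-\rho\varphi(u)\ge0$ on $U$. Expanding $e$ and using \eqref{eq:model} gives
\[
\ip{A_y(u)}{v-u}+\rho V_u(v)-\rho V(u)+2\rho e(v-u)\ge0 .
\]
Replace $v$ by $u+t(v-u)$, use the convexity of $V_u$, divide by $t$, and let $t\downarrow0$. The result is \eqref{eq:anchored}.

\emph{Uniqueness and continuity.} Let $u$ and $u'$ be solutions for $y$ and $y'$, and put $z=u'-u$. Test each inequality \eqref{eq:anchored} with the other solution and add. By \eqref{eq:model},
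\[
\ip{A_y(u')-A_y(u)}{z}\le2\rho e(z)+\kappa\ip{y'-y}{Pz}.
\]
Then \eqref{eq:mono} gives $\|z\|\le\beta\|y'-y\|$.

\emph{Zeros.} If $y=Pu$, then $A_y(u)=F(u)$, so \eqref{eq:anchored} and \eqref{eq:stat} coincide. This proves the last assertion.
\end{proof}

\begin{lemma}[Contraction]\label{lem:contract}
For all $y\in\R^r$ and $w\in U$, we have $\|\cT_y(w)-\sigma(y)\|\le\theta\|w-\sigma(y)\|$.
\end{lemma}

\begin{proof}
Put $u=\sigma(y)$, $w^+=\cT_y(w)$, $p=w^+-u$ and $q=w^+-w$. Strong convexity of Problem~\ref{prob:convex} gives
\[
\ip{A_y(w)}{p}+\rho V_w(w^+)-\rho V_w(u)\le\Delta:=\tfrac\lambda2\big(\|w-u\|^2-\|p\|^2-\|q\|^2\big).
\]
Subtract \eqref{eq:anchored} with $v=w^+$ to obtain
\[
\ip{A_y(w)-A_y(u)}{p}+\rho\big[V_w(w^+)-V_u(w^+)\big]+\rho\big[V(u)-V_w(u)\big]\le\Delta .
\]
By \eqref{eq:model}, the first bracket is at least $-e(p)-e(q)$. The second is at least $-e(p-q)\ge-2e(p)-2e(q)$. By \eqref{eq:mono} for the pair $(u,w^+)$, the inner product is at least $\frac m2\|p\|^2+3\rho e(p)-L_1\|p\|\|q\|$. Therefore
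\[
\Delta\ge\tfrac m2\|p\|^2-L_1\|p\|\|q\|-L_1\|q\|^2\ge\tfrac m4\|p\|^2-\tfrac{2L_1^2}{m}\|q\|^2,
\]
where we used $L_1\ge m$. The terms in $\|q\|^2$ cancel by the choice of $\lambda$. What remains is $(\frac m4+\frac\lambda2)\|p\|^2\le\frac\lambda2\|w-u\|^2$.
\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
If $Q$ is a visited cube of depth $k$, then $\|w_Q-\sigma(y_Q)\|\le h_k$, and $\|w_Q-\sigma(y)\|\le bh_k$ for all $y\in Q$. If $Q$ passes \eqref{T1}, then $\|G(y)\|\le4bh_k$ for all $y\in Q$.
\end{lemma}

\begin{proof}
At the root, the starting point is within $2D\le2h_0$ of $\sigma(y_Q)$. At any other cube, the parent's center is within $h_k$ of $y_Q$. By induction, the starting point is then within $h_{k-1}+\beta h_k=(2+\beta)h_k$ of $\sigma(y_Q)$. Lemma~\ref{lem:contract} and the choice of $\nu$ reduce this distance to at most $h_k/2$. The second bound follows because $\sigma$ is $\beta$-Lipschitz. Finally,
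\[
\|G(y)\|\le\|y-y_Q\|+\|y_Q-Pw_Q\|+\|w_Q-\sigma(y)\|\le4bh_k.\qedhere
\]
\end{proof}

The first two bounds also hold in the one-player trees, whose half-diagonals are at most $h_k$.

\subsection{Outer-Loop Convergence}

\begin{lemma}[Accuracy of the Deviation Search]\label{lem:gap}
The gap $\Gamma_{\rho,R}$ is $2(1+\rho)\Lambda$-Lipschitz on $U$. The value $\widehat\Gamma_l(w)$ is computed with at most $3N\nu2^{dl}$ convex programs, and
\[
\Gamma_{\rho,R}(w)-\lambda b^2h_l^2\le\widehat\Gamma_l(w)\le\Gamma_{\rho,R}(w).
\]
\end{lemma}

\begin{proof}
Let $u,w\in U$, and let $v\in U_i$ satisfy $\|v-u^i\|\le R$. The projection $v'$ of $v$ onto the ball of radius $R$ about $w^i$ lies on the segment $[w^i,v]\subset U_i$, and $\|v'-v\|\le\|u^i-w^i\|$. Hence $\|(v,u^{-i})-(v',w^{-i})\|\le\|u-w\|$. Since $\Psi^i$ is $(1+\rho)\Lambda$-Lipschitz, the first claim follows.

Each one-player tree has at most $2\cdot2^{dl}$ cubes and at most $2^{dl}$ leaves, which gives the count. The upper bound on $\widehat\Gamma_l$ holds because $v^+\in W_i$.

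For the lower bound, fix $i$ and suppress $w^{-i}$. By weak lower semicontinuity, $\Psi^i$ has a minimizer $v^*$ on $W_i$. Consider the convex model
\[
\Psi_v(v')=J^i(v)+\ip{F^i(v)}{v'-v}+\rho V_v(v').
\]
By \eqref{eq:model},
\begin{equation}\label{eq:psimodel}
|\Psi^i(v')-\Psi_v(v')|\le\tfrac L2\|v'-v\|^2+\rho e(v'-v)\le\tfrac\lambda2\|v'-v\|^2 .
\end{equation}
Applying this along segments issuing from $v^*$ shows that $v^*$ minimizes $\Psi_{v^*}$ on $W_i$. Thus $v^*$ is $\rho$-stationary for the one-player game. By Lemmas~\ref{lem:anchor} and~\ref{lem:track}, a leaf containing $P_iv^*$ stores a point $v$ with $\|v-v^*\|\le bh_l$. The point $v^+$ minimizes $\Psi_v+\frac\lambda2\|\cdot-v\|^2$ on $W_i$. Using \eqref{eq:psimodel} twice,
\[
\Psi^i(v^+)\le\Psi_v(v^+)+\tfrac\lambda2\|v^+-v\|^2\le\Psi_v(v^*)+\tfrac\lambda2\|v^*-v\|^2\le\Psi^i(v^*)+\lambda b^2h_l^2.\qedhere
\]
\end{proof}

\begin{lemma}[No Equilibrium Is Discarded]\label{lem:sound}
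Let $u$ be a $(\rho,R)$-equilibrium. Every visited cube containing $Pu$ passes \eqref{T1}--\eqref{T3}, whatever the value of $l$.
\end{lemma}

\begin{proof}
We have $u=\sigma(Pu)$, so $\|w_Q-u\|\le bh_k$ by Lemma~\ref{lem:track}. Hence $\|y_Q-Pw_Q\|\le h_k+bh_k\le2bh_k$. The other tests follow from $V(u)=\Gamma_{\rho,R}(u)=0$, the Lipschitz bounds, and $\widehat\Gamma_l\le\Gamma_{\rho,R}$.
\end{proof}

\begin{theorem}[Global Strong Convergence with Exact Feasibility]\label{thm:main}
Let Assumption~\ref{ass} hold. Run Algorithm~\ref{alg} from any $u^0\in U$, with any of the three targets: calm v-NE, calm local v-NE, or KKT point.
\begin{enumerate}
\item If the game has a solution of the target type, only finitely many stages are started. The whole sequence $\hat u_t$ converges in norm to a solution $u^\star$ of that type. In particular, $u^\star$ satisfies the dynamics, it has a multiplier common to all players, and
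\[
c_s(u^\star)\le0\qquad\text{for every }s\in S .
\]
For the first target, every $u^{\star,i}$ is a global best response to $u^{\star,-i}$.
\item Otherwise, every stage ends after finitely many convex programs.
\end{enumerate}
In both cases, every report of nonexistence made by the algorithm is correct.
\end{theorem}

\begin{proof}
Fix a stage with parameters $(\rho,R)$. If a $(\rho,R)$-equilibrium $u$ exists, then $Pu$ lies in an infinite nested chain of cubes. By Lemma~\ref{lem:sound} none of them is rejected, so the stack never empties. This proves the last assertion.

Suppose, conversely, that the stage does not end. The search finishes the subtree of one child before it starts the next, and each cube has finitely many children. By induction there are accepted cubes $Y=Q_0\supset Q_1\supset\cdots$, with $Q_k$ of depth $k$, such that every cube visited after $Q_k$ descends from $Q_k$. Let $y^\star$ be their common point, and put $u^\star=\sigma(y^\star)$.

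Lemma~\ref{lem:track} gives $\|G(y^\star)\|\le4bh_k$ and $\|w_{Q_k}-u^\star\|\le bh_k$ for all $k$. Thus $G(y^\star)=0$, and $u^\star$ is $\rho$-stationary. Test \eqref{T2} gives $V(u^\star)=0$. If $R>0$ and $k$ is a power of two, then \eqref{T3} and Lemma~\ref{lem:gap} give
\[
\Gamma_{\rho,R}(u^\star)\le4(1+\rho)\Lambda bh_k+\lambda b^2h_l^2,\qquad l=\lfloor(\log_2k)/d\rfloor .
\]
The right side tends to zero. If $R=0$, the gap vanishes by definition. Hence $u^\star$ is a $(\rho,R)$-equilibrium.

The iterate is updated infinitely often. For each $k$, it is therefore eventually of the form $w_Q$ with $Q\subset Q_k$. For such a cube,
\[
\|w_Q-u^\star\|\le h_k+\beta\|y_Q-y^\star\|\le2bh_k .
\]
So $\hat u_t\to u^\star$.

We have shown that a stage is infinite exactly when a $(\rho_j,R_j)$-equilibrium exists, and that it then converges to one. By Lemma~\ref{lem:equiv} and monotonicity in $(\rho,R)$, such an equilibrium exists for some $j$ exactly when the game has a solution of the target type.
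\end{proof}

\begin{remark}
The hypothesis concerns the game, and nothing is assumed about the iterates or their limit. In the setting of Lemma~\ref{lem:calm}(iii), a single KKT point at which the players' second-order sufficient conditions hold guarantees convergence to a local v-NE from every start. Multipliers need not be unique, and equilibria need not be isolated.
\end{remark}

\begin{remark}
For KKT points, existence can also be guaranteed. Suppose there is $\eta>0$ such that every infeasible $u\in U$ admits $v\in U$ with $V(u)-V_u(v)>\eta\|v-u\|$. Brouwer's theorem for $P\sigma:Y\to Y$ gives a $\rho$-stationary point for every $\rho$. Since $\ip{F(u)}{v-u}\le\sqrt N\Lambda\|v-u\|$, inequality \eqref{eq:stat} forces this point to be feasible once $\rho\ge\sqrt N\Lambda/\eta$.
\end{remark}

\subsection{Convergence Rate}

The rates below count every convex program. This includes those spent on rejected cubes and on deviations.

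\subsubsection{Random Linear Perturbations}

\emph{Tilting} the game by $a\in H$ replaces $J^i$ by $J^i-\ip{a^i}{u^i}$, and hence $F$ by $F-a$. A \emph{random tilt} is a random $a$ with $\|a\|\le1/2$ whose coordinates, in the bases of Assumption~\ref{ass}(d), are independent and have bounded densities. For example, coordinate $n$ of each player may be uniform on $[-\alpha2^{-n},\alpha2^{-n}]$ for any small $\alpha>0$. All these tilted games satisfy Assumption~\ref{ass} with $\Lambda+1$ in place of $\Lambda$, and we run the algorithm with these common constants.

A zero $y^\star$ of $G$ is \emph{regular} if there are $\gamma,\delta>0$ such that
\begin{equation}\label{eq:eb}
\|y-y^\star\|\le\gamma\|G(y)\|\qquad\text{whenever }\|y-y^\star\|\le\delta .
\end{equation}

\begin{lemma}[Effect of a Random Tilt]\label{lem:tilt}
Fix $\rho$ and apply a random tilt $a$. Let $\phi$ bound the density of $Pa$.
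\begin{enumerate}
\item[(i)] Almost surely, every zero of the anchor residual is regular, and there are finitely many $\rho$-stationary points.
\item[(ii)] For every $k$, the expected number of visited cubes of depth $k$ that pass \eqref{T1} is at most
\[
\bar N=\phi\,\big(8b\sqrt r\,(\kappa D+1)\big)^r .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a_\perp=a-P^*Pa$, which is independent of $Pa$. Let $G_a$ and $G_\perp$ be the residuals of the games tilted by $a$ and by $a_\perp$. Since
\[
F(u)-a+\kappa P^*(Pu-y)=F(u)-a_\perp+\kappa P^*\big(Pu-y-Pa/\kappa\big),
\]
uniqueness in Lemma~\ref{lem:anchor} gives
\begin{equation}\label{eq:shift}
G_a(y)=G_\perp(y+Pa/\kappa)-Pa/\kappa .
\end{equation}
We condition on $a_\perp$.

(i) Let $Z$ be the set where the Lipschitz map $G_\perp:\R^r\to\R^r$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula \cite{eg}, $G_\perp(Z)$ has Lebesgue measure zero. So $Pa/\kappa\notin G_\perp(Z)$ almost surely. By \eqref{eq:shift}, $G_a$ then has an invertible derivative at each of its zeros, which gives \eqref{eq:eb}. (The set of tilts having an irregular zero is the projection of a Borel set, so it is measurable and Fubini's theorem applies.) The zeros are isolated and form a closed subset of $Y$, so there are finitely many.

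(ii) By Lemma~\ref{lem:track}, the cubes in question lie in $\{y\in Y:\|G_a(y)\|\le4bh_k\}$. Let $Y'=[-D-1/\kappa,D+1/\kappa]^r$. By \eqref{eq:shift} and Fubini's theorem, the expected volume of that set is at most
\[
\int_{Y'}\Pr\big(\|Pa-\kappa G_\perp(y')\|\le4\kappa bh_k\big)\,dy'\le(2D+2/\kappa)^r\,\phi\,(8\kappa bh_k)^r .
\]
The cubes have disjoint interiors and volume $(2h_k/\sqrt r)^r$. Dividing by this volume gives $\bar N$.
\end{proof}

\subsubsection{Rate Theorem}

\begin{theorem}[Convergence Rate of ASCENT]\label{thm:rate}
In case 1 of Theorem~\ref{thm:main}, suppose that $y^\star=Pu^\star$ is a regular zero of the residual of the last stage. Then there are $C<\infty$ and $q\in(0,1)$, depending on the game and the run, such that
\[
\|\hat u_t-u^\star\|+V(\hat u_t)+\Gamma_{\rho,R}(\hat u_t)\le Cq^t\qquad\text{for all }t,
\]
where $(\rho,R)$ are the parameters of that stage. For a random tilt of any game satisfying Assumption~\ref{ass}, the following holds almost surely: if the tilted game has a solution of the target type, then Algorithm~\ref{alg} converges to one in this way from every initialization.
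\end{theorem}

\begin{proof}
Use the cubes $Q_k$ from the proof of Theorem~\ref{thm:main}. Choose $k_0$ such that $Q_{k_0}$ lies in the ball of radius $\delta$ about $y^\star$. Let $t_0$ be the number of programs solved when $Q_{k_0}$ is accepted. All later visits are to descendants of $Q_{k_0}$.

Consider a cube $Q\subset Q_{k_0}$ of depth $k$ that passes \eqref{T1}. By Lemma~\ref{lem:track} and \eqref{eq:eb}, it lies in the ball of radius $4b\gamma h_k$ about $y^\star$. Comparing volumes shows that there are at most $N_0=(4b\gamma\sqrt r)^r$ such cubes at each depth. Each of them satisfies
\begin{equation}\label{eq:near}
\|w_Q-u^\star\|\le(1+4b\beta\gamma)h_k .
\end{equation}

Let $K$ exceed the value of $k_{\max}$ at time $t_0$, and let $t_K$ be the time at which $k_{\max}$ reaches $K$. No cube deeper than $K$ is visited in this stage before $t_K$. After $t_0$, at most $2^rN_0$ cubes are visited at each depth, at a cost of $\nu$ programs each. At a depth $k$ that is a power of two, \eqref{T3} is run at most $N_0$ times. Each run costs at most $3N\nu k$ programs, since $2^{dl}\le k$. The powers of two up to $K$ sum to less than $2K$. Hence
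\[
t_K\le t_0+C_1K,\qquad C_1=\nu N_0(2^r+6N).
\]
For $t_K\le t<t_{K+1}$, the iterate satisfies \eqref{eq:near} with $k=K$, and $K+1>(t-t_0)/C_1$. This bounds $\|\hat u_t-u^\star\|$ with $q=2^{-1/C_1}$. The functions $V$ and $\Gamma_{\rho,R}$ are Lipschitz and vanish at $u^\star$, so they obey a bound of the same form.

The last assertion follows by applying Lemma~\ref{lem:tilt}(i) to the countably many weights $\rho_j$.
\end{proof}

\begin{remark}
The almost-sure statement concerns the tilted game, and a tilt may create or destroy equilibria. A v-NE of the tilted game is exactly feasible for the original game, where no feasible deviation gains more than $2D\|a\|$.
\end{remark}

\subsubsection{Termination with a Certificate}

Fix $(\rho,R)$. Call $w\in U$ an \emph{$\eps$-equilibrium} if $V(w)\le\eps$, $\Gamma_{\rho,R}(w)\le\eps$, and $w$ is within $\eps$ of a point that is $\rho$-stationary after a further tilt of norm at most $\eps$. For $R=0$ we call it an \emph{$\eps$-KKT point}. For $R=\infty$, no feasible deviation from $w$ lowers a player's cost by more than $\eps$.

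Let $K\ge0$ be the least integer such that
\[
h_K\max\big\{1,\ 4\kappa b,\ 2(1+\rho)\Lambda b+\lambda b^2h_0\big\}\le\eps .
\]
The \emph{terminating variant} runs one stage with parameters $(\rho,R)$. It applies \eqref{T3} only at depth $K$, with $l=\lceil K/2\rceil$, and omits that test if $R=0$. It returns $w_Q$ for the first cube accepted at depth $K$.

\begin{theorem}[Complexity of Certification]\label{thm:cert}
Let Assumption~\ref{ass} hold, fix $(\rho,R)$, and let $0<\eps\le1/2$. The terminating variant either returns an $\eps$-equilibrium or correctly reports that no $(\rho,R)$-equilibrium exists. Its number of convex programs is bounded as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
& $R=0$ & $R>0$\\
\hline
worst case & $O(\eps^{-r})$ & $O(\eps^{-r-d/2})$\\
expectation for a randomly tilted game & $O(\log(1/\eps))$ & $O(\eps^{-d/2})$\\
\hline
\end{tabular}
\end{center}
The implied constants depend only on $N,D,m,M,L,\Lambda,\rho,r$ and, in the second row, on $\phi$. In case (ii) of Lemma~\ref{lem:classes}, neither the constants nor the exponents depend on the mesh.
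\end{theorem}

\begin{proof}
If the stack empties, Lemma~\ref{lem:sound} excludes a $(\rho,R)$-equilibrium. Suppose instead that $w_Q$ is returned. Test \eqref{T2} gives $V(w_Q)\le\eps$. Since $h_l^2\le h_0h_K$, test \eqref{T3} and Lemma~\ref{lem:gap} give $\Gamma_{\rho,R}(w_Q)\le\eps$. The point $u=\sigma(y_Q)$ is within $h_K\le\eps$ of $w_Q$, and
\[
A_{y_Q}(u)=F(u)-\kappa P^*G(y_Q).
\]
Thus $u$ is $\rho$-stationary after the tilt $\kappa P^*G(y_Q)$. By Lemma~\ref{lem:track}, this tilt has norm at most $4\kappa bh_K\le\eps$.

Let $n_k$ be the number of visited cubes of depth $k$ that pass \eqref{T1}. The number of programs is at most
\[
\nu\Big(1+2^r\sum_{k<K}n_k\Big)+3N\nu\,2^{d\lceil K/2\rceil}n_K ,
\]
and the last term is absent when $R=0$. We have $2^K=O(1/\eps)$. The first row follows from $n_k\le2^{rk}$. The second follows from $\mathbb E\,n_k\le\bar N$.
\end{proof}

\begin{remark}
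Exact solution of the convex programs is not needed. Suppose that each program in a visit at depth $k$ returns a point of its feasible set within $(1-\theta)h_k/2$ of the minimizer. The errors then accumulate to at most $h_k/2$, so Lemma~\ref{lem:track} still holds. An error of $h_l^2$ in $v^+$ only replaces $\lambda b^2$ by $\lambda b^2+(1+\rho)\Lambda$ in Lemma~\ref{lem:gap} and its uses.
\end{remark}

\section{Analytical Examples}\label{sec:examples}

The following games show why the outer loop, the existence hypothesis and the exponent $d/2$ are needed. Each has two players, dynamics $\dot x^i=u^i$ on $[0,1]$, constant controls, and no shared constraints.

\subsection{A Game on Which Summed Descent Fails}

Let $u^1,u^2\in[-2,2]$ and
\[
J^1=\tfrac12(u^1)^2-u^2,\qquad J^2=\tfrac12(u^2)^2-u^1 .
\]
Here $F(u)=u$, so $(0,0)$ is the only KKT point, and it is a Nash equilibrium. By Theorem~\ref{thm:main}, ASCENT converges to it.

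Start FALCON on the trajectory with $u=(1,1)$, with its epigraph variables equal to the costs, as in the analysis of \cite{falcon}. Its initial multipliers are zero. The summed merit function is then $J^1+J^2$ plus a quadratic penalty on the dynamics defect, and the starting trajectory is its unique minimizer. FALCON accepts a step only if this sum does not increase. It therefore never moves, and its multipliers remain zero.

The limit $(1,1)$ is not even a KKT point of the game. Yet it satisfies the second-order sufficient conditions of \cite{oguri} for the summed program, and both players' Hessians are positive. If the second-order proviso of \cite{falcon} is instead read as including each player's own stationarity at the limit, then it already assumes that the limit is a local equilibrium.

\subsection{A Pursuit Game without Equilibria}

Let $u^1,u^2\in[-1,1]$ and $J^2=-J^1=(u^1-u^2)^2$. Local optimality for player 2 forces $u^2=u^1$. At such a point player 1 is at a strict maximum. There is no local Nash equilibrium, so smoothness and compactness cannot replace the existence hypothesis in Theorem~\ref{thm:main}.

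\subsection{A Bilinear Game That Is Hard to Certify}

Let $\mathcal G_d$ be the class of two-player games on $[-1,1]^d\times[-1,1]^d$ with $\mathcal C^2$ costs whose gradients have norm at most $2+\sqrt{2d}$ and whose Hessians have norm at most $2$. These games satisfy Assumption~\ref{ass} with common constants and $P=I$. Theorem~\ref{thm:cert} gives an expected $O(\eps^{-d/2})$ evaluations under a random tilt.

\begin{theorem}[Optimality of the Exponent]\label{thm:lower}
Let $0<\eps\le1/64$. Consider a deterministic method that accesses the costs through values and derivatives of order at most two at chosen points. Suppose that, on every game in $\mathcal G_d$, it either returns a point with Nash gap at most $\eps$ or correctly reports that no Nash equilibrium exists. Then, for every tilt $a$ with $\|a\|\le1/2$ of the game $J^1=-J^2=\ip{u^1}{u^2}$, it makes at least
\[
\big\lfloor1/(8\sqrt\eps)\big\rfloor^d-1
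\]
evaluations.
\end{theorem}

\begin{proof}
The tilted game has the equilibrium $(-a^2,a^1)$, so the method must return a point $w$. Put $p=w^2-a^1$ and $q=w^1+a^2$. The players' gaps are $\ip{p}{w^1}+\|p\|_1$ and $-\ip{q}{w^2}+\|q\|_1$. Adding them gives
\[
\|p\|_1+\|q\|_1-\ip{p}{a^2}-\ip{q}{a^1}\le2\eps ,
\]
and hence $\|p\|_1\le4\eps$.

Let $\delta=8\sqrt\eps\le1$. The cube $[-1,1]^d$ contains $\lfloor1/\delta\rfloor^d$ disjoint open balls of radius $\delta$. Suppose the method makes fewer evaluations than claimed. Then one of these balls, with center $z$, contains neither $w^1$ nor the first component of any evaluation point. Subtract from $J^1$ the function
\[
\psi(u^1)=10\eps\,\max\big\{0,\ 1-\|u^1-z\|^2/\delta^2\big\}^3 .
\]
It is $\mathcal C^2$, with $\|\nabla^2\psi\|\le60\eps/\delta^2\le1$ and $\|\nabla\psi\|\le\delta\le1$. The modified game is thus in $\mathcal G_d$. All evaluations are unchanged, so the method again returns $w$. But moving from $w^1$ to $z$ now lowers the cost of player 1 by at least $10\eps-2\|p\|_1\ge2\eps$. This is a contradiction.
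\end{proof}

\section{Conclusions}\label{sec:conclusions}

Under Assumption~\ref{ass}, the stationary points of a penalized non-convex PDGNEP are the zeros of a Lipschitz map in finitely many variables, and sequential convexification evaluates that map at a linear rate. A backtracking search over these variables converges from every initialization to a calm variational Nash equilibrium whenever one exists. The limit consists of global best responses and satisfies the constraints at all times. For randomly tilted costs, such convergence is almost surely R-linear. At a fixed penalty weight, the expected cost of certification has the optimal exponent in finite dimensions. The method needs derivative bounds and has constants exponential in the anchor dimension. It has not been tested numerically.

\begin{thebibliography}{99}\small
\bibitem{algames} S. Le Cleac'h, M. Schwager and Z. Manchester, ``ALGAMES: A Fast Augmented Lagrangian Solver for Constrained Dynamic Games,'' \emph{Autonomous Robots}, Vol. 46, 2022.
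\bibitem{dgsqp} E. L. Zhu and F. Borrelli, ``A Sequential Quadratic Programming Approach to the Solution of Open-Loop Generalized Nash Equilibria,'' \emph{IEEE ICRA}, 2023.
\bibitem{pdo} Z. Zhang, Y. Guan and P. Tsiotras, ``PDO-Split: A Real-Time Solver for Constrained Potential-Dominant Games,'' arXiv:2609.31936, 2026.
\bibitem{diao} R. Diao, Y.-H. Dai and L. Zhang, ``A Sequential Linear Complementarity Problem Method for Generalized Nash Equilibrium Problems,'' arXiv:2601.15742, 2026.
\bibitem{kanzow} C. Kanzow and D. Steck, ``Augmented Lagrangian Methods for the Solution of Generalized Nash Equilibrium Problems,'' \emph{SIAM J. Optim.}, Vol. 26, 2016.
\bibitem{kirst} P. Kirst, S. Schwarze and O. Stein, ``A Branch-and-Bound Algorithm for Nonconvex Nash Equilibrium Problems,'' \emph{SIAM J. Optim.}, Vol. 34, 2024.
\bibitem{nie} J. Nie, X. Tang and S. Zhong, ``Rational Generalized Nash Equilibrium Problems,'' arXiv:2110.12120, 2021.
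\bibitem{harwood} S. M. Harwood and D. J. Papageorgiou, ``Computing Normalized Nash Equilibria for Generalized Nash Games with Nonconvex Players,'' arXiv:2512.08770, 2025.
\bibitem{houska} B. Houska and B. Chachuat, ``Global Optimization in Hilbert Space,'' \emph{Math. Program.}, Vol. 173, 2019, pp. 221--249.
\bibitem{falcon} B. Outland and V. Arya, ``A Fast Convergent Algorithm for Solving Non-convex Partially-Decoupled Generalized Nash Equilibrium Problems,'' arXiv:2606.28617, 2026.
\bibitem{falcon2} B. Outland and V. Arya, ``Robust Game-theoretic Motion Planning over Extended Time Horizons,'' arXiv:2609.32098, 2026.
\bibitem{dl} D. Drusvyatskiy and A. S. Lewis, ``Error Bounds, Quadratic Growth, and Linear Convergence of Proximal Methods,'' \emph{Math. Oper. Res.}, Vol. 43, 2018.
\bibitem{rock} R. T. Rockafellar, ``Progressive Decoupling of Linkages in Optimization and Variational Inequalities with Elicitable Convexity or Monotonicity,'' \emph{Set-Valued Var. Anal.}, Vol. 27, 2019.
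\bibitem{az} H. Amann and E. Zehnder, ``Nontrivial Solutions for a Class of Nonresonance Problems and Applications to Nonlinear Differential Equations,'' \emph{Ann. Scuola Norm. Sup. Pisa}, Vol. 7, 1980.
\bibitem{vavasis} S. A. Vavasis, ``Approximation Algorithms for Indefinite Quadratic Programming,'' \emph{Math. Program.}, Vol. 57, 1992.
\bibitem{georg} K. Georg, ``Improving the Efficiency of Exclusion Algorithms,'' \emph{Adv. Geom.}, Vol. 1, 2001.
\bibitem{sr} J. E. Spingarn and R. T. Rockafellar, ``The Generic Nature of Optimality Conditions in Nonlinear Programming,'' \emph{Math. Oper. Res.}, Vol. 4, 1979.
\bibitem{shikhman} V. Shikhman, ``On Local Uniqueness of Normalized Nash Equilibria,'' arXiv:2205.13878, 2022.
\bibitem{cet} F. Cucker, A. A. Erg\"ur and J. Tonelli-Cueto, ``On the Complexity of the Plantinga--Vegter Algorithm,'' arXiv:2004.06879, 2020.
\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
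\bibitem{burke} J. V. Burke, ``Calmness and Exact Penalization,'' \emph{SIAM J. Control Optim.}, Vol. 29, 1991.
\bibitem{sion} M. Sion, ``On General Minimax Theorems,'' \emph{Pacific J. Math.}, Vol. 8, 1958.
\bibitem{hm} S.-P. Han and O. L. Mangasarian, ``Exact Penalty Functions in Nonlinear Programming,'' \emph{Math. Program.}, Vol. 17, 1979.
\bibitem{eg} L. C. Evans and R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992, Chapter 3.
\bibitem{oguri} K. Oguri, ``Successive Convexification with Feasibility Guarantee via Augmented Lagrangian for Non-Convex Optimal Control Problems,'' arXiv:2304.14564, 2023.
\end{thebibliography}

\end{document}
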